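\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Robustness of Predictor Feedback Laws to Intermittent\\ Delay Perturbations: A Plant-Independent Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor feedback designed for a constant input delay $D$ is known to tolerate delay perturbations that are small, pointwise or on average, with a threshold that decays exponentially in $D$ for an exponentially unstable plant. We ask what happens when the perturbation is not small in this sense but vanishes during recurring quiet slots. For controllable single-input linear systems we determine exactly the supremal amplitude that can be tolerated for every plant, with a gain that depends on the plant but not on the phase of the slots. With one slot of length $\ell$ in each period $T$, it is the maximum of $\min\{|qD-pT|,\,\ell-|qD-pT|\}/q$ over integers $p$ and $q\ge1$. This margin is periodic in $D$, and it is positive unless $D/T$ is a fraction with denominator at most $T/\ell$. The positive results extend globally to Lipschitz strict-feedback systems and locally to nonlinear systems with controllable linearization, and they allow an additional small time- and state-dependent perturbation. When $2\ell<T\le D$, lengthening the delay on purpose raises the margin to $\ell/2$, or to $\ell$ for order-preserving perturbations. For an exponentially unstable plant and large $D$, no linear time-invariant controller improves on these values by more than an exponentially small amount. Two examples illustrate the results.
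\end{abstract}

\section{Introduction}

The delay of a shared network fluctuates when other users transmit and returns to its nominal value when they are silent. On a scheduled network the silent intervals recur, but they may be short compared with the delay, and a given control loop may not be synchronized with them. Predictor feedback \cite{artstein}, \cite{krstic10}, \cite{manitius} compensates the nominal delay. It is natural to ask whether it gains anything from the silent intervals, or whether only the size of the fluctuation counts.

Existing robustness results for predictor feedback are stated in terms of size. Constant mismatch is treated in \cite{krstic08}. Bekiaris-Liberis and Krstic \cite{bk} prove local robustness of nonlinear predictor feedback to time- and state-dependent perturbations. For linear plants they give four alternative conditions: the perturbation and its rate are uniformly small, are small in $\mathcal L_1$, tend to zero, or have a small moving average. Karafyllis and Krstic \cite{kk} remove the restriction on the rate for linear plants, and an LMI condition on the magnitude is given in \cite{lps}. Averaged conditions are developed further in \cite{bmp}, \cite{kong} and \cite{mmn}. The thresholds in these works depend on the plant. For $\dot X(t)=X(t)+U(t-D-\delta(t))$, for example, the criterion of \cite{kk} requires $\sup|\delta|<e^{-D}/2$ whatever the gain. Limits and designs for linear time-invariant (LTI) control under persistent delay uncertainty are studied in \cite{mm}, \cite{qzc} and \cite{ttsp}. Large unknown constant delays are handled in \cite{zfw} by a time-varying controller, for nilpotent plants.

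In this paper we show that the timing of the perturbation can take the place of its smallness. A delay error displaces the predictor state. Fast feedback answers with a short control pulse, which reaches the plant one delay later. If the delay is wrong again at that moment, the pulse causes a new error, which we call an echo. If the delay is right, it causes none. We prove that high-gain predictor feedback is exponentially stabilizing whenever the chains of echoes have bounded length. The result is global for a class of Lipschitz systems and local for systems with controllable linearization (Section \ref{s:nl}).

For controllable single-input linear plants we then show that this mechanism is sharp. For any schedule whose busy intervals have lengths bounded from below, we identify the supremal amplitude that predictor feedback tolerates for all plants. We show that the margin of each exponentially unstable plant exceeds it by an amount that is exponentially small for large $D$. For periodic schedules we compute it in closed form. Under $2\ell<T\le D$ we also treat order-preserving perturbations, and we prove that a predictor with a suitably lengthened delay is asymptotically optimal among LTI controllers (Section \ref{s:lin}). For the scalar plant above, with $T=1$ and $\ell=0.4$, no gain tolerates the amplitude $10^{-4}$ when $D=10$, whereas an explicit gain tolerates the amplitude $0.1$ when $D=10.2$ (Section \ref{s:ex}).

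Several of our tools have precedents. The perturbed predictor equation is that of \cite{bk}, \cite{kk}, and decay is deduced from a contraction over a time window as in \cite{mazenc}. Otto, M\"uller and Radons \cite{mor}, \cite{omr} relate periodically varying delays to circle maps by iterating the delayed argument, in order to classify Lyapunov spectra. The visits of an unperturbed rotation to an arc are a classical subject \cite{slater}, and Farey fractions are used for this purpose in pulse-train interception \cite{cpm}. Our extrapolation estimate in Appendix \ref{a:pulse} is an elementary inequality of Tur\'an type \cite{turan}. We are not aware of earlier work on the margins determined here.

\medskip
\noindent\textit{Notation}: We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the length of an interval, and $\osc_Jy=\sup_Jy-\inf_Jy$. Class $\mathcal K$ functions are defined as in \cite{khalil}. All perturbations are Borel measurable, and the input is scalar.

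\section{Robustness to perturbations with short echo chains for nonlinear systems}
\label{s:nl}

Let $D>0$, let $f\in C^1(\R^n\times\R;\R^n)$ with $f(0,0)=0$, and consider the plant
\begin{equation}\label{plant}
\dot X(t)=f\big(X(t),U(t-D-\delta(t,X(t)))\big),\qquad t\ge0.
\end{equation}
Let $\Psi(s,s_0,\xi)$ be the solution of $d\Psi/ds=f(\Psi,U(s))$ that equals $\xi$ at $s=s_0$. The nominal predictor feedback is
\begin{equation}\label{law}
U(t)=\kappa(P(t)),\qquad P(t)=\Psi(t,t-D,X(t)).
\end{equation}
In a solution, $X$ is locally absolutely continuous, and $U$ is bounded and Borel on $[-2D,0)$ and continuous for $t\ge0$. The total delay lies in $(0,2D)$ along all solutions that we consider, and we measure the state by
\[
\Pi(t)=|X(t)|+\sup_{t-2D\le s\le t}|U(s)|.
\]
We do not assume uniqueness of solutions when $\delta$ depends on the state. Our estimates hold for every solution on its interval of existence.

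\begin{definition}
Let $\eta>0$ and $\delta_0:\R\to\R$. An \emph{echo chain} of length $N$ is a sequence $r_1,\dots,r_N$ with $\delta_0(r_i)\ne0$ for all $i$, such that for each $i<N$
\begin{equation}\label{chain}
r_{i+1}\in[s_i-\eta,s_i]\quad\text{for some}\quad s_i\in\{r_i-D,\ r_i-D-\delta_0(r_i)\}.
\end{equation}
We denote by $\cE(\eps,N,\eta)$ the set of all $\delta_0:\R\to[-\eps,\eps]$ that have no echo chain of length $N$.
\end{definition}

The definition involves neither the plant nor the rate of $\delta_0$. For the global result we impose two conditions on the delay-free plant.

\begin{assumption}\label{as1}
There is $L>0$ such that $|\partial f/\partial X|\le L$ and $|\partial f/\partial U|\le L$ everywhere.
\end{assumption}

For $M\ge1$ and $\theta>0$, we call $\kappa$ an \emph{$(M,\theta)$-stabilizer} if $\kappa(0)=0$, $\kappa$ is Lipschitz with constant $M$, and for every locally integrable $w$ the solutions of $\dot\xi=f(\xi,\kappa(\xi))+w$ satisfy
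\begin{equation}\label{iss}
|\xi(t)|\le Me^{-\theta(t-s)}|\xi(s)|+M\int_s^t|w(r)|\,dr,\qquad t\ge s.
\end{equation}

\begin{assumption}\label{as2}
For all large $\theta$ there is an $(M_\theta,\theta)$-stabilizer $\kappa_\theta$, and $\theta^{-1}\ln M_\theta\to0$ as $\theta\to\infty$.
\end{assumption}

Both assumptions hold for the strict-feedback systems $\dot X_i=X_{i+1}+f_i(X_1,\dots,X_i)$, $X_{n+1}=U$, in which the $f_i$ are $C^1$, vanish at the origin and have bounded gradients. This is the standard high-gain construction. Let $(A_0,B_0)$ be the chain of integrators, let $A_0+B_0K_0$ be Hurwitz, and for $\rho\ge1$ put $\zeta_i=X_i/\rho^{i-1}$ and $U=\rho^nK_0\zeta$. With the disturbance $w$ added,
\[
\dot\zeta=\rho(A_0+B_0K_0)\zeta+O(|\zeta|+|w|)
\]
uniformly in $\rho$. The square root of a quadratic Lyapunov function gives (\ref{iss}) with $\theta$ proportional to $\rho$ and $M_\theta=O(\theta^n)$, for large $\rho$. By the companion form, every controllable linear plant also satisfies both assumptions, with $\kappa_\theta$ linear and $M_\theta=O(\theta^n)$.

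\begin{theorem}\label{t1}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix $\eps\in[0,D)$, $N\ge1$, $\eta>0$ and $\lambda>0$. For every sufficiently large $\theta$ there exist positive constants $c_1$ and $R$ such that, if
\begin{equation}\label{split}
\delta(t,\xi)=\delta_0(t)+\delta_1(t,\xi),\qquad\delta_0\in\cE(\eps,N,\eta),
\end{equation}
and $|\delta_1|\le c_1$, then all solutions of (\ref{plant}), (\ref{law}) with $\kappa=\kappa_\theta$ satisfy
\begin{equation}\label{est}
\Pi(t)\le Re^{-\lambda t}\,\Pi(0),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Instead of Assumptions \ref{as1} and \ref{as2}, suppose that the linearization of $f$ at the origin is controllable. Fix $\eps,N,\eta,\lambda$ as in Theorem \ref{t1} and a class $\mathcal K$ function $\mu$. There exist a linear $\kappa$ and positive constants $c_1,c_2,R$ such that, if (\ref{split}) holds with $|\delta_1(t,\xi)|\le c_1+\mu(|\xi|)$, then all solutions of (\ref{plant}), (\ref{law}) with $\Pi(0)<c_2$ satisfy (\ref{est}).
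\end{theorem}

The term $\delta_1$ is a perturbation of the kind considered in \cite{bk}, and its bound $c_1$ depends on the plant. The bound $\eps$ on $\delta_0$ is any number smaller than the nominal delay. The proofs rest on two lemmas.

\begin{lemma}\label{l1}
Let Assumption \ref{as1} hold, let $\kappa$ be Lipschitz with constant $M$, and let $\kappa(0)=0$ and $|\delta|<D$. Then $P$ is locally absolutely continuous for $t\ge D$, where almost everywhere
\begin{equation}\label{pdyn}
\dot P=f(P,\kappa(P))+w,\qquad|w(t)|\le Le^{LD}\big|U(t-D-\delta(t,X(t)))-U(t-D)\big|.
\end{equation}
Moreover, there is a constant $C=C(L,M,D)$ such that
\begin{align}
\Pi(t)+|P(t)|&\le Ce^{Ct}\,\Pi(0)&&\text{for all }t\ge0,\label{grow}\\
\Pi(t)&\le C\max_{[t-2D,t]}|P|&&\text{for all }t\ge2D,\label{back}\\
|\dot U(t)|&\le C\max_{[t-2D,t]}|P|&&\text{for almost all }t\ge2D.\label{lip}
\end{align}
\end{lemma}

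\begin{proof}
See Appendix \ref{a:pred}.
\end{proof}

\begin{lemma}\label{l2}
Let Assumption \ref{as1} hold, let $\kappa$ be an $(M,\theta)$-stabilizer, and let (\ref{split}) hold with $|\delta_1|\le c_1<D-\eps$. Put $H=(N+1)(2D+\eta)$ and
\[
\alpha=Me^{-\theta\eta}+\eta MLe^{LD}Cc_1,\qquad b=\max\{1,\,2\eta M^2Le^{LD}\}.
\]
Then
\begin{equation}\label{contr}
|P(t)|\le Nb^{N-1}\alpha\max_{[t-H,t]}|P|,\qquad t\ge H.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\ge H$ and let $Y$ be the maximum in (\ref{contr}). Take $s\in[t-(N-1)(2D+\eta),t]$ and $r\in[s-\eta,s]$. Since $r-4D\ge t-H$, relation (\ref{lip}) shows that $U$ is Lipschitz on $[r-2D,r]$ with constant $CY$. Hence
\[
|w(r)|\le Le^{LD}\Big(Cc_1Y+\big|U(r-D-\delta_0(r))-U(r-D)\big|\Big),
\]
and the last term is zero when $\delta_0(r)=0$. Define
\[
\mathcal S(s)=\big\{r-D,\ r-D-\delta_0(r)\ :\ r\in[s-\eta,s],\ \delta_0(r)\ne0\big\}\subset[s-2D-\eta,s].
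\]
Applying (\ref{iss}) to (\ref{pdyn}) on $[s-\eta,s]$, and using $|U|\le M|P|$, we obtain
\begin{equation}\label{step}
|P(s)|\le\alpha Y+b\sup_{\mathcal S(s)}|P|,
\end{equation}
where a supremum over the empty set is zero. Start from $s_0=t$ and substitute (\ref{step}) into itself. After $N$ applications,
\[
|P(t)|\le(1+b+\dots+b^{N-1})\alpha Y+b^N\sup|P(s_N)|,
\]
where the supremum is over all sequences with $s_i\in\mathcal S(s_{i-1})$, $i=1,\dots,N$. The times $r_i$ that generate such points $s_i$ would form an echo chain of length $N$. There is therefore no such sequence, and (\ref{contr}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Assumption \ref{as2}, $Nb^{N-1}M_\theta e^{-\theta\eta}\to0$ as $\theta\to\infty$. For each large $\theta$ we can thus choose $c_1\in(0,D-\eps)$ such that $Nb^{N-1}\alpha<e^{-\lambda H}$. By (\ref{contr}), a positive maximum of $e^{\lambda t}|P(t)|$ over an interval $[0,t_1]$ cannot be attained at a time $t\ge H$. Hence $|P(t)|\le e^{-\lambda(t-H)}\max_{[0,H]}|P|$. Together with (\ref{grow}) and (\ref{back}) this gives (\ref{est}). Observe that $c_1$ and $R$ depend on $f$ and $\kappa$ only through $L$, $M$ and $\theta$.
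\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $(A,B)$ be the linearization and $L=|A|+|B|+1$. For large $\theta$ there are gains $K$ and constants $1\le M=O(\theta^n)$ such that $|K|\le M$ and $|e^{(A+BK)t}|\le Me^{-(\theta+1)t}$. Fix $\theta$ large enough for the preceding proof, and let $c$ and $R\ge1$ be the bound on $\delta_1$ and the overshoot that it provides for $L,M,\theta$.

Cut off $f(X,U)-AX-BU$ outside a small ball. This gives a $C^1$ function $\tilde f$ that equals $f$ near the origin, such that the partial derivatives of $\tilde f(X,U)-AX-BU$ are bounded by $1/(M+M^2)$. Then $\tilde f$ satisfies Assumption \ref{as1} and $|\tilde f(\xi,K\xi)-(A+BK)\xi|\le|\xi|/M$. By variation of constants and Gronwall's inequality, $\kappa(\xi)=K\xi$ is an $(M,\theta)$-stabilizer for $\tilde f$.

Put $c_1=c/2$. The predictor curve $\Psi(\cdot,t-D,X(t))$ of $\tilde f$ is bounded by $e^{LD}(1+LD)\Pi(t)$ on $[t-D,t]$. There is therefore $\rho>0$ such that, as long as $\Pi\le\rho$, we have $\mu(|X|)\le c/2$ and the closed-loop equations for $f$ and $\tilde f$ coincide. During that time (\ref{est}) holds. With $c_2=\rho/(2R)$ it gives $\Pi\le\rho/2$. By continuity of $X$ and $U$, the bound $\Pi\le\rho$ is never lost.
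\end{proof}

\section{The margin under intermittent delay perturbations for linear systems}
\label{s:lin}

We now take a controllable pair $(A,B)$ and study
\begin{align}
\dot X(t)&=AX(t)+BU(t-D-\delta(t)),\label{lplant}\\
U(t)&=K\Big(e^{AD}X(t)+\int_{t-D}^te^{A(t-s)}BU(s)\,ds\Big).\label{llaw}
\end{align}
For $|\delta|\le\eps<D$, solutions exist for all $t\ge0$ and are unique, by the method of steps.

A \emph{schedule} is a nonempty open set $\cB\subset\R$ of busy times whose components have length at least some $\beta>0$. Let $\Delta_0(\eps)$ be the set of all $\delta:\R\to[-\eps,\eps]$ that vanish outside some translate of $\cB$. The translate is unknown to the controller. Let $\Delta_1(\eps)$ consist of those $\delta\in\Delta_0(\eps)$ that are \emph{order preserving}, meaning that $t-\delta(t)$ is nondecreasing. A gain $K$ \emph{tolerates} a set of perturbations if (\ref{est}) holds with constants $R,\lambda>0$ common to the set. The margins of the plant are
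\[
m_j(A,B)=\sup\{\eps\in[0,D):\text{ some }K\text{ tolerates }\Delta_j(\eps)\},\qquad j=0,1.
\]

A \emph{$(D,\eps)$-progression} is a sequence of reals $t_i$ with $|t_{i+1}-t_i-D|\le\eps$. Define
\[
E(D)=\inf\{\eps\ge0:\ \cB\text{ contains arbitrarily long }(D,\eps)\text{-progressions}\}.
\]
Constant sequences show that $E(D)\le D$. We call the plant \emph{exponentially unstable} if $A$ has an eigenvalue $\nu$ with $a=\operatorname{Re}\nu>0$. In that case we fix such a $\nu$ and put
\begin{equation}\label{taus}
\tau_1=\frac2a\Big(\frac{\Gamma_n|\nu|}{a}\Big)^{1/n}e^{-aD/n},\qquad\tau_2=\frac5a\,e^{-aD/2},\qquad\Gamma_n=\int_0^\infty e^{-x}(3+2nx)^n\,dx.
\end{equation}

\begin{theorem}\label{t3}
For every schedule and every controllable plant, $m_0(A,B)\ge E(D)$. If the plant is exponentially unstable and $\tau_1\le\min\{\beta,1/|\nu|\}$, then
\[
E(D)\le m_0(A,B)\le E(D)+2\tau_1.
\]
The infimum of $m_0(A,B)$ over all controllable plants equals $E(D)$.
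\end{theorem}

For persistent perturbations, $\cB=\R$, we have $E(D)=0$, and so the margin of an exponentially unstable plant is exponentially small for large $D$. The picture is different for the periodic schedule
\begin{equation}\label{periodic}
\cB=\R\setminus\big(T\Z+[0,\ell]\big),\qquad0<\ell<T.
\end{equation}
For $j=0,1$ define
\begin{equation}\label{Ej}
E_j(D,\ell)=\sup\Big\{\min\Big\{\frac\gamma q,\ \frac{\ell-\gamma}{q-j}\Big\}\ :\ p,q\in\Z,\ q\ge1,\ \gamma=|qD-pT|<\ell\Big\},
\end{equation}
where the second entry is $+\infty$ if $q=j=1$. The set is nonempty by Dirichlet's approximation theorem.

\begin{theorem}\label{t4}
Let the schedule be (\ref{periodic}).

(a) $E(D)=E_0(D,\ell)$.

(b) Let $2\ell<T\le D$. For every controllable plant, $m_1(A,B)\ge E_1(D,\ell)$. If the plant is exponentially unstable and $\tau_1\le\min\{(T-2\ell)/4,\,1/|\nu|\}$, then
\[
m_1(A,B)\le E_1(D,\ell+\tau_1)+\tau_1.
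\]
If $\dist(D,T\Z)\ne\ell$, the infimum of $m_1(A,B)$ over all controllable plants equals $E_1(D,\ell)$.
\end{theorem}

The functions $E_j$ are $T$-periodic in $D$. They vanish exactly when no pair has $0<\gamma<\ell$, that is, when $D/T$ is a fraction with denominator at most $T/\ell$. Thus, however short the slots are, only finitely many delays in each period fail to have a positive plant-independent margin. The long-run mean of $|\delta|$ for $\delta\in\Delta_0(\eps)$ can equal $\eps(1-\ell/T)$, so these perturbations need not meet any plant-dependent threshold on average.

We record two further consequences of (\ref{Ej}):
\begin{equation}\label{props}
E_j(D,\ell)\le\frac{\ell}{2-j},\qquad\qquad\eps<E_1(D,\ell)\iff\eps<E_0(D,\ell+\eps)\quad(\eps\ge0).
\end{equation}
The bound holds because the minimum in (\ref{Ej}) is at most $\ell/(2q-j)$. Each side of the equivalence says that $q\eps<\gamma<\ell-(q-1)\eps$ for some pair $p,q$.

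A designer can move $D$ to a favorable value by delaying the control signal by a further $h\ge0$:
\begin{equation}\label{pad}
U(t)=V(t-h),\qquad V(t)=K\Big(e^{A(D+h)}X(t)+\int_{t-D-h}^te^{A(t-s)}BV(s)\,ds\Big).
\end{equation}
We compare this law with all \emph{LTI controllers}
\begin{equation}\label{lti}
U(t)=\int_{[0,t]}\mathcal M(ds)\,X(t-s)\quad(t\ge0),\qquad U(t)=0\quad(t<0),
\end{equation}
where $\mathcal M$ is a row of real, locally finite measures. This class contains the proper finite-dimensional controllers, as well as (\ref{llaw}) and (\ref{pad}), when they are started from rest. A controller (\ref{lti}) tolerates a set of perturbations if $|X(t)|+|U(t)|\le Re^{-\lambda t}|X(0)|$ with $R,\lambda>0$ common to the set. For (\ref{llaw}) this is implied by (\ref{est}).

\begin{theorem}\label{t5}
Let the schedule be (\ref{periodic}) with $2\ell<T\le D$, let $j\in\{0,1\}$, and let $0\le\eps<D$.

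(a) If $\eps<\ell/(2-j)$, there is $h\in[0,T)$ such that, for every controllable plant, the law (\ref{pad}) with a suitable gain tolerates $\Delta_j(\eps)$.

(b) Let the plant be controllable and exponentially unstable, with $\tau_2\le\min\{(T-2\ell)/4,\,1/|\nu|\}$. If $\eps>\ell/(2-j)+2\tau_2$, no LTI controller (\ref{lti}) tolerates $\Delta_j(\eps)$.
\end{theorem}

We begin the proofs with the arithmetic. For $0<\ell\le T$ let $F_\ell=\R\setminus(T\Z+(0,\ell))$.

\begin{lemma}\label{l3}
If $0\le\eps<E_0(D,\ell)$, the $(D,\eps)$-progressions in $F_\ell$ have bounded length. If $\eps\ge E_0(D,\ell)$, then $F_\ell$ contains an infinite $(D,\eps)$-progression. In the supremum that defines $E_0$, it suffices to take $q\le T/\ell$.
\end{lemma}

\begin{proof}
See Appendix \ref{a:farey}.
\end{proof}

\begin{lemma}\label{l4}
(a) If $\eps<E(D)$, then $\Delta_0(\eps)\subset\cE(\eps,N,\eta)$ for some $N$ and $\eta$.

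(b) For the schedule (\ref{periodic}) with $2\ell<T$, if $\eps<E_1(D,\ell)$, then $\Delta_1(\eps)\subset\cE(\eps,N,\eta)$ for some $N$ and $\eta$.
\end{lemma}

\begin{proof}
By translation we may assume that $\delta$ vanishes outside $\cB$.

(a) Choose $\eta>0$ with $\eps+\eta<E(D)$. An echo chain, read backwards, is a $(D,\eps+\eta)$-progression in $\cB$, and such progressions have bounded length.

(b) By (\ref{props}) we can choose $\eta>0$ with $\eps+\eta<E_0(D,\ell+\eps)$. Consider an echo chain (\ref{chain}). The map $t-\delta(t)$ is nondecreasing and fixes the endpoints of each busy interval. Hence $r_i$ and $s_i+D$ lie in the closure of the same busy interval, at distance at most $\eps$. (For the last index put $s_i=r_i-D$.) Since $\eps<\ell<T-\ell$, this closure contains a closed interval of length $\eps$ that covers both points. Its midpoint $z_i$ lies in $F_{\ell+\eps}-\eps/2$, and
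\[
z_i-z_{i+1}-D=(z_i-s_i-D)+(s_i-r_{i+1})+(r_{i+1}-z_{i+1})\in[-\eps,\eps+\eta].
\]
Lemma \ref{l3} now bounds the length of the chain.
\end{proof}

We turn to the upper bounds. Fix a controller (\ref{lti}) that tolerates $\delta\equiv0$. Let $g$ be the control signal that it produces when $\delta\equiv0$ and $X(0)=B$, so that $g(t)=0$ for $t<0$. A delay perturbation adds the term $Bd(t)$ to the nominal plant, where $d(t)=U(t-D-\delta(t))-U(t-D)$. By superposition, the perturbed solution with $X(0)=B$ satisfies
\begin{equation}\label{super}
U(t)=g(t)+\int_0^tg(t-r)\,d(r)\,dr.
\end{equation}
The response of $U$ to a unit pulse of $d$ on $(0,\tau)$ is $y_\tau(t)=\int_{t-\tau}^tg(s)\,ds$.

\begin{lemma}\label{l5}
Let the plant be exponentially unstable.

(a) If $\tau=\tau_2\le1/|\nu|$, there is $h\ge0$ such that
\begin{equation}\label{big}
\osc_{(h,h+\tau)}y_\tau>2.
\end{equation}

(b) If the controller is (\ref{llaw}) and $\tau=\tau_1\le1/|\nu|$, then (\ref{big}) holds with $h=0$.
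\end{lemma}

\begin{proof}
See Appendix \ref{a:pulse}.
\end{proof}

\begin{lemma}\label{l6}
Let (\ref{big}) hold for some $\tau>0$ and $h\ge0$. Let $\eps<D$ if $j=0$, and $2\eps\le D$ if $j=1$. Suppose that for every $N$ there are open intervals $J_0,\dots,J_N$ of length $\tau$ such that, for $1\le i\le N$,
\begin{itemize}
\item[(i)] the convex hull $I_i$ of $J_i\cup(J_{i-1}+D+h)$ has length at most $\eps$;
\item[(ii)] $\Sigma_i\subset\cB$, where $\Sigma_i=J_i$ if $j=0$ and $\Sigma_i=I_i$ if $j=1$.
\end{itemize}
Then the controller does not tolerate $\Delta_j(\eps)$.
\end{lemma}

\begin{proof}
See Appendix \ref{a:amp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The lower bound follows from Lemma \ref{l4}(a) and Theorem \ref{t1}. For the upper bound let $E(D)+2\tau_1<\eps<D$. Then $\cB$ contains arbitrarily long $(D,\eps-2\tau_1)$-progressions $t_i$. Since $\tau_1\le\beta$, each $t_i$ lies in an open interval $J_i\subset\cB$ of length $\tau_1$. These intervals satisfy (i) and (ii) with $h=0$ and $j=0$. By Lemmas \ref{l5}(b) and \ref{l6}, no gain tolerates $\Delta_0(\eps)$. For the last claim take $n=1$, $A=a$, $B=1$. Then $\tau_1=10e^{-aD}/a$, and we let $a\to\infty$.
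\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(a) The set $F_\ell$ is the closure of $\cB$. A $(D,\eps)$-progression in $F_\ell$ can therefore be moved into $\cB$ with an arbitrarily small increase of $\eps$. The claim follows from Lemma \ref{l3}.

(b) The lower bound follows from Lemma \ref{l4}(b) and Theorem \ref{t1}. We show next that, for every $h\ge0$ and $0<\tau\le(T-2\ell)/4$, the intervals of Lemma \ref{l6} exist with $j=1$ and
\begin{equation}\label{epsop}
\eps=\eps'+\tau,\qquad\eps'=E_1(D+h,\ell+\tau).
\end{equation}
By (\ref{props}), $\eps\le\ell+2\tau$. Hence $2\eps\le T\le D$ and $\ell+\eps<T$. The equivalence in (\ref{props}) gives $\eps'\ge E_0(D+h,\ell+\eps)$. By Lemma \ref{l3} there is an infinite $(D+h,\eps')$-progression $z_i$ in $F_{\ell+\eps}-\eps/2$. For these points, $(z_i-\eps/2,z_i+\eps/2)\subset\cB$. Put $e_i=z_{i+1}-z_i-D-h$, and let $J_i$ have center $z_i+e_i/2$. Then $J_{i-1}+D+h$ has center $z_i-e_{i-1}/2$. Since $|e_i|\le\eps'$, both intervals lie in $(z_i-\eps/2,z_i+\eps/2)$, which proves (i) and (ii). With $h=0$ and $\tau=\tau_1$, Lemmas \ref{l5}(b) and \ref{l6} give the upper bound.

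Finally, a pair with $q\ge2$ contributes at most $E_1(D,\ell)+\tau$ to $E_1(D,\ell+\tau)$. A pair with $q=1$ contributes $\gamma$. If $\dist(D,T\Z)\ne\ell$ and $\tau$ is small, no such pair has $\gamma\in[\ell,\ell+\tau)$, because $\ell<T/2$. Hence $E_1(D,\ell+\tau)\le E_1(D,\ell)+\tau$, and the scalar plants with $a\to\infty$ give the infimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
(a) Let $\gamma=\ell/2$ if $j=0$, and let $\gamma\in(\eps,\ell)$ if $j=1$. Choose $h\in[0,T)$ with $D+h\in T\Z+\gamma$. The term with $q=1$ in (\ref{Ej}) shows that $E_j(D+h,\ell)\ge\gamma>\eps$. Apply Theorems \ref{t3} and \ref{t4} to the input $V$, whose nominal delay is $D+h$.

(b) We may assume that the controller tolerates $\delta\equiv0$. Take $\tau=\tau_2$ and $h$ from Lemma \ref{l5}(a). If $j=0$, then $E(D+h)\le\ell/2<\eps-2\tau$. The intervals of Lemma \ref{l6} are then obtained as in the proof of Theorem \ref{t3}, with $D+h$ in place of $D$. If $j=1$, they exist for the amplitude (\ref{epsop}), which is at most $\ell+2\tau$. In both cases Lemma \ref{l6} applies.
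\end{proof}

\section{Examples}
\label{s:ex}

\subsection{A longer delay with a much larger margin}

Consider $\dot X(t)=X(t)+U(t-D-\delta(t))$ under (\ref{llaw}) with $K=-k$, $k>1$, and the schedule (\ref{periodic}) with $T=1$ and $\ell=0.4$. Only $q=1,2$ matter in $E_0$. As a function of $\dist(D,\Z)$, the margin $E(D)$ is the piecewise linear interpolant of
\[
\begin{array}{c|ccccc}
\dist(D,\Z)&0&0.2&0.35&0.4&0.5\\\hline
E(D)&0&0.2&0.05&0.1&0
\end{array}
\]
Here $g(t)=-ke^De^{-(k-1)t}$ for $t\ge0$. From $1-e^{-x}\ge x/(1+x)$ we get
\begin{equation}\label{ex}
|y_\tau(\tau)|=\frac{ke^D}{k-1}\big(1-e^{-(k-1)\tau}\big)\ge e^D\tau,\qquad0<\tau\le1.
\end{equation}

Let $D=10$ and $\tau=10^{-4}$. Then (\ref{ex}) exceeds $2$ for every $k$, and Lemma \ref{l6} applies with $h=0$ and $J_i=10i+(0.5,0.5+\tau)$. No gain tolerates even $\Delta_1(10^{-4})$.

Let $D=10.2$ and $\eps=\eta=0.1$. Modulo $1$, each step of an echo chain moves backwards by an amount in $[0.1,0.4]$. Such a step cannot cross a quiet slot, and six steps do not fit into an open interval of length $0.6$. Hence $\Delta_0(0.1)\subset\cE(0.1,7,0.1)$. Since $\dot P=-(k-1)P+e^Dd$, inequality (\ref{step}) holds with $\alpha=e^{-(k-1)\eta}$ and $b=2ke^D/(k-1)$. For $k=701$ we have $b<e^{10.9}$, and so $7b^6\alpha<7e^{-4.6}<0.1$. This gain tolerates $\Delta_0(0.1)$.

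For comparison, the scalar criterion of \cite[Theorem 2.1]{kk} reads $2ke^D(1-e^{-(k-1)\eps})<k-1$. By (\ref{ex}), at $D=10.2$ it requires $\eps<1.9\cdot10^{-5}$ for every $k$. Taking the quiet slots into account raises the certified amplitude by a factor of more than $5000$.

\subsection{A DC motor on a scheduled network}

With the parameter values of \cite[Section 4.1]{bk}, the field-controlled DC motor is
\[
\dot X_1=X_3+X_2X_3,\qquad\dot X_2=-X_2-2X_3-X_1X_3,\qquad\dot X_3=-X_3+U(t-1-\delta(t,X)),
\]
where $1+X_2$ is the armature current. For its linearization, $B=(0,0,1)^T$, $AB=(1,-2,-1)^T$ and $A^2B=(-1,4,1)^T$ are linearly independent. Take $T=0.45$ and $\ell=0.2$. The pair $p=2$, $q=1$ gives $E(1)=0.1$. Let
\[
\delta(t,X)=\delta_0(t)+\tfrac12\big((1+X_2)^2-1\big).
\]
By Lemma \ref{l4} and Theorem \ref{t2}, for every $\eps<0.1$ there is a nominal predictor feedback that is locally exponentially stabilizing for all $\delta_0\in\Delta_0(\eps)$, at any prescribed decay rate.

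\section{Conclusions}

Under intermittent delay perturbations, predictor feedback has a margin that is set by the position of the delay relative to the schedule. This margin survives however unstable the controllable plant is. The gain, the overshoot $R$, the residual tolerance $c_1$ and, in Theorem \ref{t2}, the region of attraction do depend on the plant, and they can be very unfavorable. Indeed, Theorem \ref{t3} with $\cB=\R$ shows that $c_1$ must be exponentially small in $D$ for an exponentially unstable linear plant.

Our upper bounds concern LTI controllers, and they use perturbations whose rate is not small. They do not cover controllers that are synchronized with the schedule. We have not determined the margin under a prescribed small bound on the rate, nor the order-preserving margin at the exceptional delays with $\dist(D,T\Z)=\ell$.

\appendix

\section{Proof of Lemma \ref{l1}}
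\label{a:pred}

Since $U$ is continuous at nonnegative times, $\Psi$ is $C^1$ for $s,s_0\ge0$. It satisfies
\[
\partial_{s_0}\Psi=-\partial_\xi\Psi\,f(\xi,U(s_0)),\qquad|\partial_\xi\Psi|\le e^{L|s-s_0|}.
\]
For almost all $t\ge D$, the chain rule gives
\[
\dot P(t)=f(P(t),U(t))+\partial_\xi\Psi(t,t-D,X(t))\big[\dot X(t)-f(X(t),U(t-D))\big].
\]
This proves (\ref{pdyn}). Relation (\ref{lip}) follows from (\ref{pdyn}), because $|U|\le M|P|$ and $|\dot U|\le M|\dot P|$.

Next, $|f(X,U)|\le L(|X|+|U|)$. Gronwall's inequality, applied forwards and backwards along the predictor curve, gives
\[
|P(t)|\le e^{LD}\Big(|X(t)|+L\int_{t-D}^t|U|\Big),\qquad|X(t)|\le e^{LD}\Big(|P(t)|+L\int_{t-D}^t|U|\Big).
\]
The second inequality yields (\ref{back}). The first one, together with $|X(t)|\le\Pi(0)+L\int_0^t\Pi$ and $|U|\le M|P|$, yields $\Pi(t)+|P(t)|\le C\Pi(0)+C\int_0^t\Pi$. Gronwall's inequality then gives (\ref{grow}). \qed

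\section{Proof of Lemma \ref{l3}}
\label{a:farey}

Rescale time so that $T=1$.

Let $\eps<E_0(D,\ell)$. Some pair $p,q$ satisfies $q\eps<\gamma<\ell-q\eps$. Given a progression $t_0,t_1,\dots$ in $F_\ell$, the points $x_k=t_{kq}-kp$ also lie in $F_\ell$. The differences $x_{k+1}-x_k$ all have the sign of $qD-p$, and their moduli lie in $[\gamma-q\eps,\gamma+q\eps]\subset(0,\ell)$. The sequence $x_k$ therefore cannot cross a gap of $F_\ell$. It stays in one component, of length $1-\ell$, and makes at most $(1-\ell)/(\gamma-q\eps)$ steps. This proves the first claim.

Let $Q=\lfloor1/\ell\rfloor$. Let $E'$ be the supremum (\ref{Ej}) for $j=0$, restricted to $q\le Q$. By Dirichlet's theorem some such pair has $\gamma\le1/(Q+1)<\ell$, so $0\le E'\le E_0(D,\ell)$. We construct an infinite progression for every $\eps\ge E'$. In view of the first claim, this proves both remaining claims.

Put $I=[D-\eps,D+\eps]$. The condition $\eps\ge E'$ means that, for $q\le Q$ and $p\in\Z$, the interval $qI-p$ is contained neither in $(0,\ell)$ nor in $(-\ell,0)$.

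If $I$ contains a fraction $p/q$ with $q\le Q$, take $t_i=ip/q$. The fractional part of $t_i$ is either zero or at least $1/q\ge\ell$, so $t_i\in F_\ell$.

Otherwise $I$ lies strictly between two consecutive reduced fractions $p/q<p'/q'$ with denominators at most $Q$. Such Farey neighbors satisfy $p'q-pq'=1$ and $q+q'\ge Q+1$; see \cite[Chapter III]{hw}. Put
\[
u=\frac{p+\ell}q,\qquad v=\frac{p'-\ell}{q'},\qquad\text{so that}\qquad u-v=\frac{\ell(q+q')-1}{qq'}>0.
\]
The interval $qI-p$ is positive and not contained in $(0,\ell)$, so $u\le D+\eps$. The interval $q'I-p'$ is negative and not contained in $(-\ell,0)$, so $v\ge D-\eps$. Hence $u,v\in I$.

Starting from $0$, make $q$ steps of size $u$, reaching $p+\ell$. Then make $q'$ steps of size $v$, reaching the integer $p+p'$, and repeat. The points $0$ and $p+\ell$ lie in $F_\ell$. Modulo $1$, the intermediate points are
\[
\frac{ip}q+\frac{i\ell}q\quad(0<i<q),\qquad\qquad-\frac{ip'}{q'}+\frac{i\ell}{q'}\quad(0<i<q').
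\]
The fractional part of $ip/q$ lies in $[1/q,1-1/q]\subset[\ell,1-\ell]$, and $0<i\ell/q<\ell$. Their sum lies in $[\ell,1]$. The same argument applies to the second family. The whole progression therefore lies in $F_\ell$. \qed

\section{Proof of Lemma \ref{l5}}
\label{a:pulse}

Let $v$ be a left eigenvector of $A$ for $\nu$. Controllability gives $vB\ne0$. Along the nominal solution with $X(0)=B$,
\[
e^{-\nu t}vX(t)=vB\Big(1+\int_0^te^{-\nu s}g(s-D)\,ds\Big).
\]
The left side tends to zero. We obtain the usual interpolation constraint at an unstable pole,
\begin{equation}\label{interp}
\int_0^\infty e^{-\nu t}g(t)\,dt=-e^{\nu D}.
\end{equation}

(a) Suppose that (\ref{big}) fails for every $h\ge0$. Since $y_\tau$ is continuous and $y_\tau(0)=0$, we have $|y_\tau(t)|\le2+2t/\tau$. By (\ref{interp}), the Laplace transform of $y_\tau$ at $\nu$ is $-e^{\nu D}(1-e^{-\nu\tau})/\nu$. The power series gives $|1-e^{-z}|\ge(3-e)|z|\ge|z|/4$ for $|z|\le1$. Since $a\tau\le|\nu|\tau\le1$,
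\[
\frac{\tau e^{aD}}4\le\frac2a+\frac2{a^2\tau}\le\frac4{a^2\tau}.
\]
Thus $(a\tau)^2\le16e^{-aD}$, which contradicts $\tau=\tau_2$.

(b) For $\delta\equiv0$ the predictor state is $P(t)=e^{(A+BK)t}e^{AD}X(0)$. It decays for every $X(0)$, so $A+BK$ is Hurwitz, and $g(t)=Ke^{(A+BK)t}e^{AD}B$. Let $S(t)=\int_0^tg$, which equals $y_\tau$ on $[0,\tau]$. Suppose that $\osc_{[0,\tau]}S\le2$. We claim that
\begin{equation}\label{turan}
|S(t)|\le(3+2nt/\tau)^n,\qquad t>0.
\end{equation}

Fix $t$, and put $m=\lceil nt/\tau\rceil$, $\sigma=t/m\le\tau/n$ and $G=e^{(A+BK)\sigma}$. The increments $u_k=S((k+1)\sigma)-S(k\sigma)$ have the form $KG^kx$ for a fixed vector $x$, and $|u_k|\le2$ for $0\le k<n$. The eigenvalues $z_1,\dots,z_n$ of $G$, listed with multiplicity, lie in the unit disc. Newton's interpolation formula for $z^k$ and the Cayley--Hamilton theorem give
\[
G^k=\sum_{i=0}^{n-1}c_{k,i}\prod_{l=1}^i(G-z_lI).
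\]
Here $c_{k,i}$ is the sum of the $\binom ki$ monomials of degree $k-i$ in $z_1,\dots,z_{i+1}$, so $|c_{k,i}|\le\binom ki$. The $i$-th product is a polynomial in $G$ of degree $i<n$, and the moduli of its coefficients sum to at most $2^i$. Hence $|u_k|\le\sum_{i<n}2^{i+1}\binom ki$. Summing over $0\le k<m$ gives
\[
|S(t)|\le\sum_{i=1}^n2^i\binom mi\le(1+2m)^n,
\]
which implies (\ref{turan}).

By (\ref{interp}), the Laplace transform of $S$ at $\nu$ is $-e^{\nu D}/\nu$. Using (\ref{turan}) and $a\tau\le1$,
\[
\frac{e^{aD}}{|\nu|}\le\frac1a\int_0^\infty e^{-x}\Big(3+\frac{2nx}{a\tau}\Big)^ndx\le\frac{\Gamma_n}{a(a\tau)^n}.
\]
This says that $\tau\le\tau_1/2$, a contradiction. \qed

\section{Proof of Lemma \ref{l6}}
\label{a:amp}

Put $W_i=J_i+h$. During $J_i$ the perturbation will make the plant receive one fixed value of the control signal from $W_{i-1}$. We choose this value so that the oscillation of $U$ grows from $W_{i-1}$ to $W_i$.

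\emph{Order of the intervals.} Since $|I_i|<D$, the closure of $I_i-D$ lies to the left of $I_i$. In particular, so does $W_{i-1}\subset I_i-D$. The sets $\Sigma_1,\dots,\Sigma_N$ are disjoint and in increasing order. For $j=0$ this holds because $J_i\subset I_i$ lies to the right of $W_{i-1}$, and hence of $J_{i-1}$. For $j=1$, take $x\in J_{i-1}$. Then $I_{i-1}$ lies to the left of $x+\eps$, and $I_i$ lies to the right of $x+D+h-\eps\ge x+\eps$.

The function $g$ tends to zero, and by (\ref{big}) it is not identically zero on $(0,\infty)$. There is therefore an open interval $W$ of length $\tau$, with closure in $(0,\infty)$, such that $\omega_0=\osc_Wg>0$. Translate the intervals and the schedule together so that $W_0=W$, and take $X(0)=B$.

\emph{The perturbation.} Given points $s_i\in W_{i-1}$, we define $\psi(t)=t-\delta(t)$ as follows. Outside $\bigcup_i\Sigma_i$ put $\psi(t)=t$. On $J_i$ put $\psi(t)=s_i+D$. If $j=1$, put $\psi=\inf I_i$ on the part of $I_i$ to the left of $J_i$, and $\psi=\sup I_i$ on the part to its right. Then $\psi$ maps $\Sigma_i$ into the closure of $I_i$, so $|\delta|\le\eps$. If $j=1$, the function $\psi$ is nondecreasing. Thus $\delta\in\Delta_j(\eps)$ for every choice of the $s_i$.

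\emph{Choice of the points.} Let $\Omega>2$ be the left side of (\ref{big}), and fix $\Lambda\in(1,\Omega/2)$. Write $\omega_i=\osc_{W_i}U$. This agrees with the definition of $\omega_0$, since $U=g$ on $W_0$. Suppose that $s_1,\dots,s_{i-1}$ have been chosen. They determine $U$ to the left of $I_i$, and in particular on $W_{i-1}$.

For $t\in\Sigma_i$, both arguments of $U$ in $d(t)=U(\psi(t)-D)-U(t-D)$ lie to the left of $I_i$. Outside the sets $\Sigma_k$ we have $d=0$. Up to the beginning of $\Sigma_{i+1}$ (for all times if $i=N$), the choice of $s_i$ therefore enters $d$ only through the additive constant $U(s_i)$ on $J_i$. Since $W_i$ precedes $\Sigma_{i+1}$, relation (\ref{super}) gives
\[
U(t)=V_i(t)+U(s_i)\,y_\tau(t-\inf J_i),\qquad t\in W_i,
\]
where $V_i$ does not depend on $s_i,\dots,s_N$.

Take $s',s''\in W_{i-1}$ with $\Omega\,|U(s')-U(s'')|\ge2\Lambda\omega_{i-1}$. The control signals produced by the choices $s_i=s'$ and $s_i=s''$ differ on $W_i$ by a function whose oscillation is at least $2\Lambda\omega_{i-1}$. Oscillation is a seminorm, so one of the two choices gives $\omega_i\ge\Lambda\omega_{i-1}$. We make that choice.

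By induction, $\sup|U|\ge\Lambda^N\omega_0/2$. Since $\Lambda$, $\omega_0$ and the initial condition do not depend on $N$, no bound on $U$ holds uniformly over $\Delta_j(\eps)$. \qed

\medskip
For the periodic schedule, the progressions of Lemma \ref{l3} are infinite. The construction then gives a single perturbation under which $U$ is unbounded.

In Theorem \ref{t4}(b) this perturbation can also be taken smooth with $\delta'<1$, the order condition of \cite{bk}. Indeed, the restriction of $\psi$ to $I_i$ is an almost everywhere limit of increasing smooth diffeomorphisms of $I_i$ that equal the identity near its endpoints. Under (\ref{llaw}), $U$ is continuous on $[0,\infty)$ and vanishes at negative times. By dominated convergence in (\ref{super}), each step of the induction survives this replacement, with any fixed factor in $(1,\Lambda)$.

\begin{thebibliography}{99}

\bibitem{artstein} Z. Artstein, Linear systems with delayed controls: A reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.

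\bibitem{bk} N. Bekiaris-Liberis and M. Krstic, Robustness of nonlinear predictor feedback laws to time- and state-dependent delay perturbations, \emph{Automatica} 49 (2013); arXiv:1209.1729.

\bibitem{bmp} D. Bresch-Pietri, F. Mazenc and N. Petit, Robust compensation of a chattering time-varying input delay with jumps, \emph{Automatica} 92 (2018), 225--234.

\bibitem{cpm} I. V. L. Clarkson, J. E. Perkins and I. M. Y. Mareels, Number theoretic solutions to intercept time problems, \emph{IEEE Trans. Inform. Theory} 42 (1996).

\bibitem{hw} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed., Oxford University Press, 1979.

\bibitem{kk} I. Karafyllis and M. Krstic, Delay-robustness of linear predictor feedback without restriction on delay rate, \emph{Automatica} 49 (2013); arXiv:1207.4552.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

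\bibitem{kong} S. Kong and D. Bresch-Pietri, Constant time horizon prediction-based control for linear systems with time-varying input delay, \emph{IFAC World Congress}, 2020.

\bibitem{krstic08} M. Krstic, Lyapunov tools for predictor feedbacks for delay systems: Inverse optimality and robustness to delay mismatch, \emph{Automatica} 44 (2008), 2930--2935.

\bibitem{krstic10} M. Krstic, Input delay compensation for forward complete and strict-feedforward nonlinear systems, \emph{IEEE Trans. Automat. Control} 55 (2010), 287--303.

\bibitem{lps} H. Lhachemi, C. Prieur and R. Shorten, An LMI condition for the robustness of constant-delay linear predictor feedback with respect to uncertain time-varying input delays, \emph{Automatica} 109 (2019); arXiv:1902.07778.

\bibitem{manitius} A. Z. Manitius and A. W. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Automat. Control} 24 (1979).

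\bibitem{mazenc} F. Mazenc and M. Malisoff, Trajectory based approach for the stability analysis of nonlinear systems with time delays, \emph{IEEE Trans. Automat. Control} 60 (2015).

\bibitem{mmn} F. Mazenc, M. Malisoff and S.-I. Niculescu, Stability and control design for time-varying systems with time-varying delays using a trajectory-based approach, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{mm} R. H. Middleton and D. E. Miller, On the achievable delay margin using LTI control for unstable plants, \emph{IEEE Trans. Automat. Control} 52 (2007), 1194--1207.

\bibitem{mor} D. M\"uller, A. Otto and G. Radons, From dynamical systems with time-varying delay to circle maps and Koopmanism, arXiv:1701.05136, 2017.

\bibitem{omr} A. Otto, D. M\"uller and G. Radons, Universal dichotomy for dynamical systems with variable delay, \emph{Phys. Rev. Lett.} 118 (2017), 044104.

\bibitem{qzc} T. Qi, J. Zhu and J. Chen, Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?, \emph{IEEE Trans. Automat. Control} 62 (2017), 1314--1328.

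\bibitem{slater} N. B. Slater, Gaps and steps for the sequence $n\theta$ mod 1, \emph{Proc. Cambridge Philos. Soc.} 63 (1967).

\bibitem{ttsp} A. Talitckii, E. S. Tognetti, P. Seiler and M. M. Peet, A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization, arXiv:2610.37354, 2026.

\bibitem{turan} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley, 1984.

\bibitem{zfw} K.-K. Zhang, E. Fridman and P. Wang, Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays, arXiv:2607.24595, 2026.

\end{thebibliography}

\end{document}
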